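# Oblique Reflection in Logarithmic Barrier Extremum Seeking Control with an Active Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies where Extremum Seeking Control (ESC) with a Logarithmic Barrier Function (LBF) goes when the constraint is active at the optimum. The setting is a static map with $n$ parameters, one smooth constraint, and a periodic trigonometric dither with isotropic covariance. The barrier weight $\mu$ and the dither amplitude $a$ tend to zero in any limiting ratio, and the dither rate satisfies $a^2\omega\to\infty$. We prove that the trajectories follow a gradient flow reflected at the boundary, and we compute the reaction of the boundary. If $\mu/a\to\infty$, the limit is the projected gradient flow. If $\mu/a$ has a finite limit and $n\ge2$, the reaction is oblique: for almost every value of the cost gradient at a constrained minimizer, the seeker cannot settle within a fixed distance of it. The planar circular dither is the only exception. For a quadratic cost, almost every linear constraint, and $\mu/a\to0$, we find the exact condition number at which the seeker can be driven out of every bounded set. For $n\ge3$, excluding this at a given condition number above one requires a dither bandwidth exponential in $n$. Finally, for $a\ll\mu\ll1$ and large $\omega$, sinusoidal dithers generically leave an error of exact order $\mu+(a/\mu)^2$ at a nondegenerate constrained minimizer.

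## I. Introduction

Extremum Seeking Control (ESC) minimizes a measured cost $J$ by perturbing its argument and correlating the response with the perturbation [1]. A simple way to impose a measured constraint $h>0$ is to run the same loop on $J-\mu\log h$. Wang, McNamee, and Nili Ahmadabadi [2] proved that this design is practically safe when the weight $\mu$, the amplitude $a$, and the rate $\omega$ are selected in that order. They also proved local practical convergence when the unconstrained minimizer is safe. Their first simulation has an active constraint, and they remark that a smaller $\mu$ brings the seeker closer to the constrained minimizer.

In applications the amplitude cannot be reduced at will, while $\mu$ is only a number in the controller. It is therefore natural to ask where the seeker goes if $\mu$ is reduced without keeping $a$ much smaller. With one parameter it approaches the constrained minimizer. We show that with two or more it generally does not, and that the error persists as both $a$ and $\mu$ vanish. The demodulator turns a spike of the barrier into a push opposite to the current dither displacement, and that direction need not be normal to the boundary.

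Barriers have also been combined with estimation-based [3], [4], Lie bracket [5], and sampled-data [6] extremum seeking. Safety-filtered ESC [7] and the zeroth-order barrier method of [8] estimate the gradients of the cost and the constraint separately, so they do not demodulate $\log h$. It is known that spherical perturbations produce the exact gradient of a smoothed cost [9], [10]. Smoothing also underlies the recent ESC for locally Lipschitz costs in [11], where constraints enter through a finite penalty. The special role of spherical symmetry is familiar from Eaton's characterization of spherical distributions [12]. A discrete relative of our effect is the stalling of direct search when its directions do not fit the boundary [13]. To our knowledge, no earlier work identifies the dynamics of LBF-based ESC when the dither is as wide as the layer in which the barrier acts.

This paper derives those dynamics for every limiting ratio $\mu/a$, directly from the oscillatory system. The limit is an obliquely reflected flow, related to those studied in [14]. We use it to classify the dithers that preserve constrained minimizers and to find a sharp threshold for divergence. We also compute the steady-state error when $a\ll\mu$. These results do not contradict the theorems of [2], which choose $a$ after $\mu$.

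## II. Problem Statement

Let $\mathcal S=\{\theta\in\mathbb R^n: h(\theta)>0\}$ and $\hat J=J-\mu\log h$. For a fixed gain $k>0$, we study

$$
\dot{\hat\theta}=-\frac{2k}{a}\,\hat J(\theta)\,s(\omega t),\qquad \theta=\hat\theta+a\,s(\omega t). \tag{1}
$$

A solution is *safe* while $h(\theta)>0$, and it is defined only that long. We write $|\cdot|$ for the Euclidean norm and $\langle\cdot\rangle$ for the mean over one dither period.

**Assumption 1 (Cost and Constraint).** The functions $J$ and $h$ are $\mathcal C^2$ on $\mathbb R^n$, and $\nabla h\neq0$ wherever $h=0$.

The inward unit normal on $\partial\mathcal S$ is $\nu=\nabla h/|\nabla h|$.

**Assumption 2 (Dither).** The signal $s$ is a $2\pi$-periodic trigonometric polynomial of degree $N$, with $\langle s\rangle=0$ and $2\langle ss^\top\rangle=I$.

The dither is *sinusoidal* if $s_i=\sin(N_i\tau)$ with distinct positive integers $N_i$. After rescaling $\omega$, system (1) is then the controller of [2] with unit relative amplitudes. The dither is *circular* if $n=2$ and $s=(\cos(N'\tau+\tau_0),\sin(N'\tau+\tau_0))$ for a nonzero integer $N'$. Both assumptions hold throughout the paper.

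**Definition 1.** A *tuning sequence with ratio* $\sigma\in[0,\infty]$ is a sequence of positive parameters satisfying

$$
\mu_j\to0,\qquad a_j\to0,\qquad a_j^2\omega_j\to\infty,\qquad \mu_j/a_j\to\sigma .
$$

Along such a sequence, (1) *converges practically* to $\bar\theta$ if the following holds. For every compact $\Theta_0\subset\mathcal S$ and every $\Delta>0$ there is a $t_1$ such that, for all large $j$, each solution with $\hat\theta(0)\in\Theta_0$ is safe forever and satisfies $|\hat\theta(t)-\bar\theta|\le\Delta$ for $t\ge t_1$.

The ratio $\sigma=0$ places no lower bound on $\mu_j$. To describe the reaction of the boundary, define for $\xi\neq0$

$$
z_0(\xi)=\max_\tau\big(-\xi\cdot s(\tau)\big)>0,\qquad
G(\xi,z)=2\big\langle s\log(z+\xi\cdot s)\big\rangle,\quad z\ge z_0(\xi).
$$

Set $z_0(0)=0$ and $G(\xi,\infty)=0$. Since $\langle s\rangle=0$, we have $G(c\xi,cz)=G(\xi,z)$ for $c>0$. The points $s(\tau)$ attaining the maximum are the *contact points* of $\xi$. Let $\mathcal K(\xi)$ be the convex cone generated by their negatives.

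A unit vector $\nu$ is *regular* if it has exactly one contact point. In that case $\mathcal K(\nu)$ is the ray through a vector $\gamma(\nu)$, normalized by $\gamma\cdot\nu=1$. The *contact angle* $\phi(\nu)\in[0,\pi/2)$ is the angle between $\gamma$ and $\nu$. We also use the moments $Q_i(\xi)=\langle(\xi\cdot s)^i\rangle$.

**Lemma 1.**

(a) $G$ is finite and continuous on $\{|\nu|=1,\ z_0(\nu)\le z\le\infty\}$, and $\nu\cdot G(\nu,z)$ is strictly decreasing in $z$.

(b) Almost every unit vector is regular. If $n\ge2$ and the dither is not circular, then $\phi(\nu)>0$ for almost every $\nu$, and some $Q_i$ is nonconstant on the unit sphere.

The Appendix contains the proof. The *reaction set* is $\mathcal R_\infty(\nu)=\{\lambda\nu:\lambda\ge0\}$ and, for $\sigma<\infty$,

$$
\mathcal R_\sigma(\nu)=\{\sigma G(\nu,z): z_0(\nu)\le z\le\infty\}\ \cup\ \big(\sigma G(\nu,z_0(\nu))+\mathcal K(\nu)\big). \tag{2}
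$$

The first part is the averaged barrier force at distance $az$ from the boundary. It is bounded because the logarithm is integrable. The second part describes larger loads, which are carried by short impulses near the contact points. The *limit system* consists of the locally Lipschitz curves in $\overline{\mathcal S}$ that satisfy, almost everywhere,

$$
\dot\vartheta=k\big(-\nabla J(\vartheta)+\rho\big),\qquad
\begin{cases}\rho=0,&h(\vartheta)>0,\\ \rho\in\mathcal R_\sigma(\nu(\vartheta)),&h(\vartheta)=0.\end{cases} \tag{3}
$$

For $\sigma=\infty$ this is the projected gradient flow. For $R>\max_{\Theta_0}|\cdot|$, let $T_R\le\infty$ be the first time at which $|\hat\theta|=R$.

**Theorem 1 (Limit Dynamics).** Fix a tuning sequence with ratio $\sigma\in[0,\infty]$, a compact $\Theta_0\subset\mathcal S$, a radius $R$, and $L,\varepsilon>0$. For all large $j$, every solution of (1) from $\Theta_0$ is safe up to time $T_R$. On each subinterval of $[0,T_R]$ of length at most $L$, it is uniformly within $\varepsilon$ of a solution of (3).

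If $\mathcal S$ is bounded and $R$ is large, then $T_R=\infty$. Section III proves the theorem. The next result decides when (3) still solves the optimization problem.

**Theorem 2 (Loss of the Constrained Minimizer).** Fix a tuning sequence with ratio $\sigma$.

(a) If $\sigma=\infty$, or $n=1$, or the dither is circular, then (3) is the projected gradient flow. If also $J$ is strongly convex and $\mathcal S$ is nonempty and convex, then (1) converges practically to the constrained minimizer.

(b) In every other case there is a Lebesgue null set $Z_\sigma\subset\mathbb R^n$, depending only on $s$ and $\sigma$, with the following property. Let $\theta_c\in\partial\mathcal S$ be a local minimizer of $J$ on $\overline{\mathcal S}$ with $\nabla J(\theta_c)\notin Z_\sigma$. Then there are $\Delta,L>0$ such that, for any $\Theta_0$ and $R$ and all large $j$, no solution from $\Theta_0$ stays within $\Delta$ of $\theta_c$ on a subinterval of $[0,T_R]$ of length $L$.

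The distance $\Delta$ does not shrink with the parameters. To see where the seeker goes instead, consider

$$
J=J^*+\tfrac12(\theta-\theta^*)^\top H(\theta-\theta^*),\qquad h=\nu\cdot\theta,\qquad \nu\cdot\theta^*=-d<0, \tag{4}
$$

with $H\succ0$ and $|\nu|=1$. The constrained minimizer is $\theta_c=\theta^*+dH^{-1}\nu/(\nu^\top H^{-1}\nu)$.

**Theorem 3 (Threshold for Divergence).** Let $n\ge2$. For a regular $\nu$, write $\gamma=\gamma(\nu)$ and

$$
\chi^*(\nu)=\frac{1+\cos\phi(\nu)}{1-\cos\phi(\nu)}\in(1,\infty].
$$

(a) If $\sigma=0$ and the condition number of $H$ is less than $\chi^*(\nu)$, then on problem (4) system (1) converges practically to

$$
\theta^\sharp=\theta^*+\frac{d\,H^{-1}\gamma}{\nu^\top H^{-1}\gamma}.
$$

This point differs from $\theta_c$ whenever $\phi(\nu)>0$.

(b) For every finite $\chi\ge\chi^*(\nu)$ there is an $H$ with condition number $\chi$ and $\nu^\top H^{-1}\gamma\le0$. Take any $H$ satisfying this inequality, any $\sigma<\infty$, and any $d>\sigma\max_z\nu^\top H^{-1}G(\nu,z)$. Then, for every $\Theta_0$ and $R$ and all large $j$, every solution from $\Theta_0$ reaches $|\hat\theta|=R$, within a time independent of $j$.

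(c) If $n\ge3$, $\chi>1$, and

$$
N<\left(\frac{1+\chi}{2\sqrt\chi}\right)^{n-2}, \tag{5}
$$

then $\chi^*(\nu)\le\chi$ on a set of regular normals of positive measure.

For $\sigma=0$, part (b) applies to every $d>0$, so the threshold is exact. By Lemma 1(b), every noncircular dither with $n\geq2$ diverges in this sense on some strongly convex quadratic program with a single linear constraint.

The last theorem quantifies the regime $a\ll\mu$. For a noncircular dither with $n\ge2$, define $p\ge1$ by letting $Q_{p+2}$ be the first moment that is nonconstant on the unit sphere. Call $\theta_c\in\partial\mathcal S$ a *nondegenerate minimizer* if two conditions hold:

- $g:=\nabla J(\theta_c)=\lambda_c\nabla h(\theta_c)$ with $\lambda_c>0$.
- The restriction $W_T$ of the form $W=\nabla^2J(\theta_c)-\lambda_c\nabla^2h(\theta_c)$ to the tangent space is positive definite.

Let $\Pi$ be the orthogonal projection onto that tangent space.

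**Theorem 4 (Accuracy).** Let $n\ge2$, let the dither be noncircular, and let $J,h$ be $\mathcal C^\infty$ near a nondegenerate minimizer $\theta_c$. For all small $\mu$ and $a/\mu$, and all $\omega>\omega^*(\mu,a)$, system (1) has a safe, locally exponentially stable periodic solution. As $\omega\to\infty$, this solution tends to a point $\theta_{\mu,a}$. As $(\mu,a/\mu)\to0$,

$$
\theta_{\mu,a}-\theta_c=\mu\,(v_1+o(1))+\Big(\frac a\mu\Big)^{p}(v_2+o(1)), \tag{6}
$$

where

$$
g\cdot v_1=1,\qquad v_2=\frac{2(-1)^p}{p+1}\,W_T^{-1}\Pi\,\big\langle s\,(g\cdot s)^{p+1}\big\rangle .
$$

For $g$ outside a proper algebraic set, the error has exact order $\mu+(a/\mu)^p$. Every sinusoidal dither has $p=2$.

In this regime, the best weight for a sinusoidal dither is therefore generically of order $a^{2/3}$, and so is the resulting error. Theorems 2–4 are proved in Section IV.

## III. Limit Dynamics Analysis

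This section proves Theorem 1. Classical averaging does not apply when $\sigma<\infty$, because the vector field need not be uniformly bounded after the ripple is removed. We first remove the ripple, then bound the impulse of the barrier, and finally identify its direction. The last step uses occupation measures, following the approach to singular perturbations in [15].

Rescale time so that $k=1$. Write $x=\hat\theta$ and $s=s(\omega t)$, and drop the index $j$. All estimates concern solutions from $\Theta_0$ while they are safe and $|x|\le R+1$. Constants $C$ and terms $o(1)$ are uniform over these solutions and times. We establish three facts:

1. Solutions remain safe up to $T_{R+1}$.
2. They satisfy $|x(t')-x(t)|\le C|t'-t|+o(1)$.
3. Every uniform limit of time-shifted solutions on a fixed interval solves (3).

These facts suffice. Suppose the approximation failed on a sequence of subintervals of $[0,T_R]$. By the second fact, moving from radius $R$ to $R+1$ takes a time bounded away from zero. Along a subsequence, the subintervals can thus be extended to a common length inside $[0,T_{R+1}]$. The Arzelà–Ascoli argument gives a uniformly convergent subsequence with a Lipschitz limit, and the third fact gives a contradiction.

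Sections III-A to III-C assume $\sigma<\infty$, so that $\mu\le Ca$.

### A. Removal of the Ripple

Choose $c_0>0$ with $|\nabla h(x')\cdot s(\tau)|\le c_0$ for all $\tau$ and $|x'|\le R+2$. Put $D(x)=h(x)+2c_0a$, so that $h(\theta)+c_0a\le D(x)\le h(\theta)+3c_0a$. Define

$$
E(x)=J(x)-\mu\log D(x),\qquad \ell=\frac\mu a\log\frac{D(x)}{h(\theta)} .
$$

Both $E$ and $\nabla E$ are bounded along the solution, and

$$
0\le\ell\le C\log\big(1+3c_0a/h(\theta)\big). \tag{7}
$$

Taylor's formula gives $\hat J(\theta)=E(x)+a\,(s\cdot\nabla J(x)+\ell+O(a))$. In particular, $|\dot x|\le C(1/a+\ell)$.

Let $S$ be a periodic primitive of $s$, and set

$$
y=x+\frac{2}{a\omega}S(\omega t)E(x),\qquad z=\frac{h(y)}{a}.
$$

Because $a^2\omega\to\infty$, we have $|y-x|=o(a)$ and

$$
\dot y=-2s\,\big(s\cdot\nabla J(y)+\ell\big)+o(1)(1+\ell), \tag{8}
$$

$$
h(\theta)/a=z+\nabla h(y)\cdot s+o(1),\qquad D(x)/a=z+2c_0+o(1). \tag{9}
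$$

### B. Estimates Near the Boundary

Choose $b\in(0,1)$ such that $z_0(\nabla h(y))\ge4b$ on a neighborhood of $\partial\mathcal S\cap\{|y|\le R+2\}$. Define the gap $q=z-z_0(\nabla h(y))$, and fix $\eta\in(0,b)$.

Suppose that $q\ge-\eta$. If $h(\theta)\le ba$, then $y$ lies in this neighborhood, and (9) gives

$$
-\nabla h(y)\cdot s\ge 2b-o(1). \tag{10}
$$

If $h(\theta)>ba$, then $\ell\le C$ by (7). In both cases (8) yields

$$
\frac{d}{dt}h(y)\ge b\ell-C. \tag{11}
$$

The map $y\mapsto z_0(\nabla h(y))$ is Lipschitz. Hence, almost everywhere while $q\ge-\eta$,

$$
\dot q\ge\frac{b\ell-C}{a}-C(1+\ell)\ge-\frac{C'}{a}.
$$

So $q$ can fall by at most $O(1/(a\omega))=o(1)$ in one dither period.

We claim that $q>-\eta$ always holds for large $j$. Otherwise, let $t_1$ be the first time at which $q=-\eta$. Since $q(0)\to\infty$, a full dither period $I$ precedes $t_1$. On $I$ we have $-\eta\le q\le-\eta+o(1)$, and therefore $h(y)=O(a)$. Integrating (11) gives $\int_I\ell\,dt=o(1)$. By (8), $y$ then varies by $o(1)$ on $I$.

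At some time in $I$, the dither passes through a contact point of $\nabla h(y(t_1))$. At that time (9) gives $h(\theta)/a=q+o(1)<0$, which is impossible. This proves the claim. Since $\eta$ was arbitrary,

$$
z\ge z_0(\nabla h(y))-o(1), \tag{12}
$$

and (11) holds throughout.

Now fix a large $j$. We have

$$
\frac{d}{dt}h(\theta)=a\omega\,\nabla h(\theta)\cdot s'-\frac2a\,(\nabla h(\theta)\cdot s)\,\hat J(\theta).
$$

By (10), the right side is positive when $h(\theta)$ is small enough, because $\hat J(\theta)\to\infty$ as $h(\theta)\to0$. Thus $h(\theta)$ has a positive lower bound, depending on $j$, and the solution continues up to $T_{R+1}$. This is the first fact.

Put $z_1=c_0+2b$. If $z\ge z_1$, then $h(\theta)>ba$ and $\ell\le C$. Therefore (11) also holds almost everywhere with $a\min\{z,z_1\}$ in place of $h(y)$. This function is $O(a)$, so

$$
\int_t^{t'}\ell\,du\le C(t'-t+a). \tag{13}
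$$

Together with (8), this proves the second fact.

### C. Identification of the Reaction

Suppose that time-shifted solutions converge uniformly on $[0,L]$ to $\vartheta$. Then $h(\vartheta)\ge0$. Put $\xi(t)=\nabla h(\vartheta(t))$, and consider the compact space

$$
X=[0,L]\times[-1,\infty]\times(\mathbb R/2\pi\mathbb Z).
$$

Let $\pi_j$ and $\Lambda_j$ be the images of $dt$ and $\ell\,dt$ under $t\mapsto(t,z(t),\tau(t))$, where $\tau(t)$ is the dither phase. By (13), a subsequence converges weakly to finite measures $\pi$ and $\Lambda$, and the time marginal of $\Lambda$ is at most $C\,dt$. By (12), both measures are carried by $\{z\ge z_0(\xi(t))\}$. Over times with $h(\vartheta(t))>0$, they are carried by $\{z=\infty\}$.

*a) The phase is uniform under $\pi$.* Let $\beta(\tau)$ be continuous with zero mean. Let $f(t,z)$ be $\mathcal C^1$ and independent of $z$ for large $z$. By (8) and (13), $\int_0^L|\dot z|\,dt\le C/a$. Integration by parts gives $\int f\beta\,d\pi_j=O(1/(a\omega))\to0$. Hence

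$$
\pi=dt\,\pi_t(dz)\,\frac{d\tau}{2\pi}
$$

for probability measures $\pi_t$.

*b) Decomposition of $\Lambda$.* Let $X_c$ be the closed set where $z+\xi(t)\cdot s(\tau)\le0$. By (9), on compact subsets of $X\setminus X_c$ the function $\ell$ differs by a uniform $o(1)$ from the continuous function

$$
\ell_0=\sigma\log\frac{z+2c_0}{z+\xi(t)\cdot s(\tau)},
$$

which vanishes at $z=\infty$. Thus $\Lambda=\ell_0\pi$ outside $X_c$.

At points of $X_c$ in the support of either measure, we have $h(\vartheta(t))=0$, $z=z_0(\xi(t))$, and $s(\tau)$ is a contact point. Each nonzero $\xi$ has finitely many contact phases, so $\pi(X_c)=0$. Write $\Lambda|_{X_c}=dt\,\Lambda_t$ and set $\rho_c(t)=-2\int s\,d\Lambda_t$. Then $\rho_c=0$ at interior times, and $\rho_c\in\mathcal K(\xi)$ at boundary times.

Define

$$
v(t,z)=\big\langle-2s\,(s\cdot\nabla J(\vartheta)+\ell_0)\big\rangle=-\nabla J(\vartheta)+\sigma G(\xi,z).
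$$

Passing to the limit in (8) gives, for almost every $t$,

$$
\dot\vartheta=\int v(t,z)\,\pi_t(dz)+\rho_c(t). \tag{14}
$$

At interior times this reads $\dot\vartheta=-\nabla J(\vartheta)$, as required.

*c) Balance at each distance from the boundary.* Let $f$ be continuous with compact support in $[-1,\infty)$, and let $F$ be a bounded primitive of $f$. Then

$$
f(z)\,\nabla h(y)\cdot\dot y=\frac{d}{dt}\big(aF(z)\big)\to0
$$

in distributions. Insert (8) and let $f$ range over a countable dense family. For almost every boundary time, the signed measure

$$
\zeta_t=(\xi\cdot v(t,z))\,\pi_t(dz)+(\xi\cdot\rho_c)\,\delta_{z_0}
$$

then vanishes on $[z_0,\infty)$, where $z_0=z_0(\xi)$. By (14), its total mass is $\frac{d}{dt}h(\vartheta)$, which is zero at almost every time with $h(\vartheta)=0$. Hence $\zeta_t$ vanishes on all of $[z_0,\infty]$.

If $\rho_c\neq0$, then $\xi\cdot\rho_c>0$, so $\xi\cdot v(t,z_0)<0$. Lemma 1(a) gives $\xi\cdot v(t,z)<0$ for every $z$, which forces $\pi_t=\delta_{z_0}$. Then (14) has the form (3) with $\rho=\sigma G(\xi,z_0)+\rho_c$.

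If $\rho_c=0$, then $\xi\cdot v=0$ holds $\pi_t$-almost everywhere. For $\sigma>0$, strict monotonicity makes $\pi_t$ a point mass, and $\rho=\sigma G(\xi,z)$ for one $z$. For $\sigma=0$, we have $\rho=0$. In all cases $\rho\in\mathcal R_\sigma(\nu)$, which proves the third fact.

### D. The Case $\sigma=\infty$

Choose $c_1>0$ so small that $|\nabla h|^2/(2c_1)\ge|\nabla h|\,|\nabla J|+1$ near $\partial\mathcal S\cap\{|x|\le R+2\}$. Suppose that $h(x)\ge c_1\mu$. Since $a=o(\mu)$, on an $O(a)$ neighborhood of $x$ we have $h\ge c_1\mu/2$, $\hat J=O(1)$, $\nabla\hat J=O(1)$, and $\nabla^2\hat J=O(1/\mu)$. Therefore

$$
\dot x=-\tfrac2a\,s\,\hat J(x)-2ss^\top\nabla\hat J(x)+O(a/\mu).
$$

Let $U$ be a periodic primitive of $2ss^\top-I$, and now put

$$
y=x+\tfrac{2}{a\omega}S\hat J(x)+\tfrac1\omega U\nabla\hat J(x).
$$

Then $|y-x|=o(a)$ and

$$
\dot y=-\nabla J(y)+\frac{\mu}{h(y)}\nabla h(y)+o(1).
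$$

When $h(y)=2c_1\mu$, this gives $\frac{d}{dt}h(y)\ge1-o(1)$. Hence $h(y)\ge2c_1\mu$ and $h(x)>c_1\mu$ persist. The solution is safe and $\dot y$ is bounded, which gives the first two facts.

The coefficient $\mu/h(y)$ is bounded and nonnegative. Any weak-$*$ limit of it vanishes where $h(\vartheta)>0$, so the limit curve solves (3). This completes the proof of Theorem 1. $\square$

## IV. Convergence Analysis

We continue with $k=1$. The following lemma transfers convergence from (3) to (1).

**Lemma 2.** Let $V(x)=(x-\bar\theta)^\top P(x-\bar\theta)$ with $P\succ0$. If $\dot V\le-cV$ along all solutions of (3) for some $c>0$, then (1) converges practically to $\bar\theta$.

*Proof.* Choose $L$ with $e^{-cL}=1/2$. Choose $R$ so that $V>\max_{\Theta_0}V+1$ for $|x|\ge R$. Given $\varepsilon\in(0,1/3)$, Theorem 1 yields, for large $j$,

$$
V(x(t'))\le e^{-c(t'-t)}V(x(t))+\varepsilon,\qquad 0\le t\le t'\le\min\{t+L,T_R\}.
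$$

Iteration gives $V(x(t))\le e^{-ct}V(x(0))+3\varepsilon$ up to time $T_R$. Thus $T_R=\infty$, and the claim follows. $\square$

### A. Characterization of Unbiased Dithers

We prove Theorem 2. If $n=1$, or if the dither is circular, then $G(\nu,z)$ and $\gamma(\nu)$ are parallel to $\nu$. In the circular case this follows from reflection symmetry. Lemma 1(a) then gives $\mathcal R_\sigma=\mathcal R_\infty$.

Suppose that $J$ is strongly convex and $\mathcal S$ is convex, and put $e=\vartheta-\theta_c$. Convexity of $\mathcal S$ gives $\rho\cdot e\le0$, and optimality gives $\nabla J(\theta_c)\cdot e\ge0$. Hence $e\cdot\dot e\le-c|e|^2$ for some $c>0$. Lemma 2 proves part (a).

For part (b), define

$$
Z_\sigma=\{0\}\cup\{g\neq0: g\in\mathcal R_\sigma(g/|g|)\}.
$$

The map $\mathcal R_\sigma$ has a closed graph. Indeed, $G$ is continuous, limits of contact points are contact points, and $z_0$ is bounded away from zero on the unit sphere. So $Z_\sigma$ is closed.

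*a) The set $Z_\sigma$ is null.* The component of $G(\nu,z)$ orthogonal to $\nu$ is real analytic on the connected $n$-dimensional manifold $\{|\nu|=1,\ z_0(\nu)<z<\infty\}$. For large $z$,

$$
G(\nu,z)=\sum_{i\ge1}\frac{2(-1)^{i-1}}{i(i+1)z^i}\,\nabla Q_{i+1}(\nu).
$$

By Lemma 1(b), that component is not identically zero. Its zero set is therefore null, and so is the image of this set under the smooth map $\sigma G$.

Every other nonzero $g=\lambda\nu\in Z_\sigma$ lies in $\sigma G(\nu,z_0)+\mathcal K(\nu)$. For almost every $\nu$, this set is a ray not parallel to $\nu$, so it contains at most one multiple of $\nu$. Integration in polar coordinates shows that these $g$ also form a null set.

*b) Escape from the minimizer.* If $\nabla J(\theta_c)\notin Z_\sigma$, then $\nabla J(\theta_c)=\lambda\nu_c$ with $\lambda>0$ and $\nu_c=\nu(\theta_c)$. For $x\in\partial\mathcal S$, let $\mathcal T(x)$ be the set of tangent vectors in $-\nabla J(x)+\mathcal R_\sigma(\nu(x))$. Almost everywhere, a solution of (3) has velocity $-\nabla J$ in the interior and velocity in $\mathcal T$ on the boundary. The map $\mathcal T$ is locally bounded and has a closed graph.

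By Lemma 1(a), $\mathcal T(\theta_c)$ is either one point or a compact slice of a translated convex cone. It does not contain $0$, because $\nabla J(\theta_c)\notin Z_\sigma$. Let $u$ be its element of least norm. Then $u-\nu_c$ has positive inner product with every element of $\mathcal T(\theta_c)$ and with $-\nabla J(\theta_c)$.

Consequently there are $c,\Delta>0$ such that $(u-\nu_c)\cdot\dot\vartheta\ge c$ almost everywhere while $|\vartheta-\theta_c|\le2\Delta$. No solution of (3) stays in that ball for a time $L>4\Delta|u-\nu_c|/c$. Theorem 1 with $\varepsilon=\Delta$ proves part (b). $\square$

### B. Convergence and Divergence at a Linear Constraint

We prove Theorem 3 using the Kantorovich inequality in its angular form [16]. A positive definite matrix with condition number $\chi$ turns every nonzero vector by an angle of at most

$$
\psi(\chi)=\arcsin\frac{\chi-1}{\chi+1},
$$

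and some vector attains this angle. By orthogonal conjugation and scaling, any two nonzero vectors at angle $\psi(\chi)$ are related by such a matrix. Note that $\chi<\chi^*(\nu)$ is equivalent to $\psi(\chi)+\phi<\pi/2$.

*a) Below the threshold.* Let $\chi$ be the condition number of $H$. Choose $P\succ0$ with $P\gamma=\nu$ and maximal turning angle $\phi$. The relation $P\gamma=\nu$ is the usual passivity condition for systems with unilateral constraints [17].

For $e\neq0$, the angle between $Pe$ and $He$ is at most $\phi+\psi(\chi)<\pi/2$. Hence $e^\top PHe\ge c\,e^\top Pe$ for some $c>0$. The same angle bound gives $\nu^\top H^{-1}\gamma>0$. Put $\lambda^\sharp=d/(\nu^\top H^{-1}\gamma)>0$, so that $H(\theta^\sharp-\theta^*)=\lambda^\sharp\gamma$ and $\nu\cdot\theta^\sharp=0$.

For $\sigma=0$, the reaction is $\rho=\lambda\gamma$ with $\lambda\ge0$ and $\lambda\,\nu\cdot\vartheta=0$. With $e=\vartheta-\theta^\sharp$, we obtain

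$$
\frac12\frac{d}{dt}\,e^\top Pe=-e^\top PHe+(\lambda-\lambda^\sharp)\,\nu\cdot\vartheta\le-c\,e^\top Pe .
$$

Lemma 2 gives practical convergence. If $\phi>0$, then $H^{-1}\gamma$ and $H^{-1}\nu$ are not parallel, so $\theta^\sharp\ne\theta_c$.

*b) At or above the threshold.* Choose $H^{-1}$ with condition number $\chi$ so that it turns $\gamma$ away from $\nu$, within their common plane, by the angle $\psi(\chi)$. Since $\pi/2\le\phi+\psi(\chi)<\pi$, we have $\nu^\top H^{-1}\gamma\le0$.

For any $H$ with this property, set $d_0=\max_z\nu^\top H^{-1}G(\nu,z)\ge0$. Along every solution of (3),

$$
\frac{d}{dt}\,\nu^\top H^{-1}\vartheta=-\nu\cdot\vartheta-d+\nu^\top H^{-1}\rho\le-(d-\sigma d_0)<0 .
$$

No solution remains in the ball of radius $R+1$ for a time $L>2(R+1)|H^{-1}\nu|/(d-\sigma d_0)$. Theorem 1 with $\varepsilon=1$ gives $T_R\le L$.

*c) Bandwidth.* We use the crossing count behind Hotelling's tube formula [18]. Let $u(\tau)$ be a smooth closed curve on the unit sphere. For $\alpha\in(0,\pi/2]$, let $M(\alpha)$ be the mean number of solutions $\tau$ of $\nu\cdot u(\tau)=\cos\alpha$, where $\nu$ is uniform on the sphere.

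Parametrize these solutions by $\nu=u(\tau)\cos\alpha+w\sin\alpha$, with $w$ a unit vector orthogonal to $u(\tau)$. The Jacobian of this parametrization is $|u'\cdot w|\sin^{n-2}\alpha$. The area formula gives

$$
M(\alpha)=M(\pi/2)\,\sin^{n-2}\alpha .
$$

Take $u=-(s+\epsilon)/|s+\epsilon|$, where $\epsilon\in\mathbb R^n$ is chosen so that $s+\epsilon$ never vanishes. The nonzero trigonometric polynomial $\nu\cdot(s+\epsilon)$ has at most $2N$ zeros. Thus $M(\alpha)\le2N\sin^{n-2}\alpha$.

Set $\alpha=\pi/2-\psi(\chi)$, so that $\sin\alpha=2\sqrt\chi/(1+\chi)$. If the conclusion of part (c) failed, then $\phi(\nu)<\alpha$ for almost every $\nu$. For each such $\nu$ and all small $\epsilon$, the function $\nu\cdot u$ exceeds $\cos\alpha$ at a contact phase. It is negative at a phase maximizing $\nu\cdot s$. It therefore takes the value $\cos\alpha$ at least twice. Fatou's lemma, as $\epsilon\to0$, gives $2\le2N\sin^{n-2}\alpha$, contrary to (5). $\square$

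### C. Steady-State Error

We prove Theorem 4. Put $\kappa=a/\mu$. For a smooth function $f$, define

$$
\delta f=\int_0^1\nabla f(x+u\kappa\mu s)\cdot s\,du,
$$

which equals $(f(x+as)-f(x))/a$ when $a\neq0$. The average of the vector field in (1) is $-F(x,\mu/h(x))$, where

$$
F(x,\lambda)=2\langle s\,\delta J\rangle-\frac2\kappa\big\langle s\log(1+\kappa\lambda\,\delta h)\big\rangle .
$$

The function $F$ extends smoothly in $(x,\lambda,\mu,\kappa)$ to a neighborhood of $(\theta_c,\lambda_c,0,0)$. At $\kappa=0$ it equals $\nabla J-\lambda\nabla h$.

*a) The equilibrium.* Consider the equations

$$
F(x,\lambda)=0,\qquad \lambda h(x)=\mu . \tag{15}
$$

At $(\theta_c,\lambda_c,0,0)$, their Jacobian in $(x,\lambda)$ is invertible, because $\lambda_c>0$ and $W_T\succ0$. The implicit function theorem gives a smooth solution $(x,\lambda)(\mu,\kappa)$. Set $\theta_{\mu,a}=x(\mu,\kappa)$. The dither around this point is safe, since $h(x+as)=(\mu/\lambda)(1+\kappa\lambda\,\delta h)>0$.

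With $v_1=\partial_\mu x(0,0)$, we have $x(\mu,\kappa)-x(0,\kappa)=\mu(v_1+o(1))$. Differentiating the second equation in (15) gives $g\cdot v_1=1$.

At $\mu=0$, the equations read $h(x)=0$ and

$$
\nabla J(x)=\sum_{i\ge1}\frac{2(-\kappa)^{i-1}}{i}\big\langle s\,(\lambda\nabla h(x)\cdot s)^i\big\rangle .
$$

The terms with $i\le p$ are parallel to $\nabla h(x)$, because $Q_{i+1}$ is then constant on spheres. The tangential part of $\nabla J(x)$ is therefore

$$
\frac{2(-\kappa)^p}{p+1}\,\Pi\big\langle s\,(g\cdot s)^{p+1}\big\rangle+o(\kappa^p).
$$

The derivative of this tangential gradient along $\partial\mathcal S$ at $\theta_c$ is $W_T$. Hence $x(0,\kappa)-\theta_c=\kappa^p(v_2+o(1))$, which proves (6).

*b) Stability.* At the equilibrium, the Jacobian of the average field is

$$
-A-\frac{\lambda^2}{\mu}\,w\,\nabla h(x)^\top,
$$

where $A=\partial_xF\to W$ and $w=-\partial_\lambda F\to\nabla h(\theta_c)$. Choose symmetric matrices $P\to I$ with $Pw=\nabla h(x)$. Along the linearization,

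$$
\frac12\frac{d}{dt}\,e^\top Pe=-e^\top PAe-\frac{\lambda^2}{\mu}\,(\nabla h(x)\cdot e)^2 .
$$

Since $W_T\succ0$, there is a fixed $M$ with $W+M\nabla h(\theta_c)\nabla h(\theta_c)^\top\succ0$. The right side is thus negative definite for small $\mu$ and $\kappa$, and the equilibrium is exponentially stable.

By the averaging theorem [19, Th. 10.4], an exponentially stable equilibrium of the average of a smooth periodic system yields, for large $\omega$, an exponentially stable periodic solution within $O(1/\omega)$ of it. We apply this with $\mu$ and $a$ fixed.

*c) Exact order.* The vector $v_2$ vanishes precisely when $\nabla Q_{p+2}(g)$ is parallel to $g$. This defines a proper algebraic set. Outside that set, $v_1$ and $v_2$ are linearly independent, because $g\cdot v_1=1$ and $g\cdot v_2=0$. The two terms in (6) then cannot cancel.

For a sinusoidal dither, $Q_3=0$ by oddness. In $Q_4$, the coefficients of $\xi_1^4$ and $\xi_1^2\xi_2^2$ are $3/8$ and $3/2$. So $Q_4$ is not a multiple of $|\xi|^4$, and $p=2$. $\square$

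## V. Examples

The following values are computed from the theorems and are not simulation outputs.

### A. 1D Case

The scalar example of [2] has $J=\theta^2$ and $h=-\theta-1$. Theorem 2(a) gives practical convergence to $\theta_c=-1$ along every tuning sequence. This agrees with the remark made there, and it shows why a scalar example cannot reveal the effect studied here.

### B. 2D Case

The planar simulations of [2] use the rates $75$ and $100$, so $s=(\sin3\tau,\sin4\tau)$. Consider problem (4) with $\nu=(\cos\alpha,\sin\alpha)$, and put $\nu^\perp=(-\sin\alpha,\cos\alpha)$.

*1) Small amplitude.* For this dither, $\langle s_i(g\cdot s)^3\rangle=\frac34|g|^2g_i-\frac38g_i^3$. For $H=I$, the leading terms in (6) are

$$
\frac{\mu}{d}\,\nu+\frac{d^3a^2\sin4\alpha}{16\mu^2}\,\nu^\perp .
$$

The first term is the familiar standoff of the barrier. The second is tangential and grows as $\mu$ decreases.

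*2) Small weight.* At the three phases with $s_1=-1$, the component $s_2$ takes the values $0$ and $\pm\sqrt3/2$. As $\alpha\downarrow0$ through regular normals, the contact point tends to $(-1,-\sqrt3/2)$. Hence

$$
\gamma\to\Big(1,\tfrac{\sqrt3}{2}\Big),\qquad \chi^*\to\frac{11+4\sqrt7}{3}\approx7.19 .
$$

For $H=I$ and $\sigma=0$, the seeker settles at distance $d\tan\phi\approx0.87d$ from $\theta_c$. Its value of $J-J^*$ is about $7/4$ times the constrained optimum. The Hessian

$$
H=\begin{pmatrix}9&4\\4&3\end{pmatrix}
$$

has condition number $11$ and satisfies $\nu^\top H^{-1}\gamma\to(3-2\sqrt3)/11<0$. For small $\alpha>0$ with $\nu$ regular and $\sigma=0$, Theorem 3(b) drives the seeker out of any prescribed ball. With the circular dither, the same loop converges practically to $\theta_c$ on both problems, for every ratio $\sigma$.

### C. Higher Dimensions

For $n=10$ and $\chi=10$, the right side of (5) is about $83.7$. When $\sigma<\infty$, every dither satisfying Assumption 2 with highest harmonic at most $83$ therefore diverges, in the sense of Theorem 3(b), on some problem (4) with condition number $10$.

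## VI. Conclusion

When the constraint is active, the ratio $\mu/a$ determines the limiting behavior of LBF-based ESC. Under Assumptions 1 and 2 and with $a^2\omega\to\infty$, the condition $a/\mu\to0$ recovers the projected gradient flow. Apart from the scalar case and the planar circular dither, this condition is also necessary for settling at a generic boundary minimizer. Without it, the boundary pushes obliquely, and a safe seeker can converge to the wrong point or leave every prescribed bounded set. Unequal relative amplitudes, quasi-periodic dithers, filters, and several simultaneously active constraints are not treated here.

## Appendix: Proof of Lemma 1

(a) Since $G=2\langle s\log(1+\nu\cdot s/z)\rangle$, it tends to zero uniformly in $\nu$ as $z\to\infty$. For bounded $z\ge z_0(\nu)$, factor the nonnegative trigonometric polynomial $f=z+\nu\cdot s$ as

$$
f(\tau)=M\prod_l\frac{|e^{\mathrm i\tau}-\zeta_l|}{\max\{1,|\zeta_l|\}},
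$$

with at most $2N$ factors. Each factor is at most $2$. Its logarithm has zero mean and is bounded in $L^2$ uniformly in $\zeta_l$. It follows that $4^{-N}\max f\le M\le\max f$, so $\log f$ is bounded in $L^2$ uniformly in $(\nu,z)$. Uniform integrability and almost everywhere convergence give finiteness and continuity of $G$. For $z>z_0(\nu)$,

$$
\partial_z(\nu\cdot G)=2\Big\langle\frac{\nu\cdot s}{z+\nu\cdot s}\Big\rangle=-\frac2z\Big\langle\frac{(\nu\cdot s)^2}{z+\nu\cdot s}\Big\rangle<0 .
$$

(b) The function $z_0$ is convex and positively homogeneous, and the negative of each contact point is a subgradient. It is differentiable at almost every unit vector, and every such vector is regular.

Suppose that a contact point $s(\tau)$ of $\nu$ is parallel to $\nu$. Then $\nu=-s(\tau)/|s(\tau)|$. For $n\ge3$, such vectors lie on finitely many smooth arcs and form a null set.

For $n=2$, contact also implies $\nu\cdot s'(\tau)=0$, so $\tau$ is a critical point of $|s|^2$. There are finitely many of these unless $|s|$ is constant, in which case $|s|=1$ by Assumption 2. The trigonometric polynomial $s_1+\mathrm is_2$ then has a single term, since otherwise its two extreme coefficients would produce a nonconstant term in $|s|^2$. The dither is thus circular. This proves the assertion about $\phi$.

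Finally, suppose that every $Q_i$ is constant on the unit sphere. A bounded distribution is determined by its moments, so the distribution of $\nu\cdot s$ does not depend on $\nu$. Hence $z_0$ is constant on the sphere and $|s|\le z_0$. Every contact point of every $\nu$ then equals $-z_0\nu$. By the preceding paragraphs, for $n\ge2$ this happens only for a circular dither. $\square$
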